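# Directional Clustering with Least Squares Assignment: Stable Cycles and Undecidable Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blumensath's directional clustering algorithm has a gradient version, for which he gives a convergence theorem, and a least squares version, which clusters better in most of his comparisons of the two. We show that the theorem has no counterpart for the least squares version with normalised centres. Our examples consist of arbitrarily tight clusters around orthogonal directions, with specially chosen initial centres. With two clusters of very unequal size in four dimensions, the algorithm has arbitrarily long attracting cycles that survive perturbation of the data. In higher dimension and in exact arithmetic, it simulates any counter machine with only two centres: it converges to the optimal clustering if the machine halts and oscillates forever otherwise. There is thus a single finite data set on which convergence and correct clustering are undecidable from the initial centres. Correct clustering is also undecidable for three clusters of nearly equal size.**

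***Index Terms*—Directional clustering, matrix factorisation, hard thresholding, limit cycles, undecidability**

## I. Introduction

Directional clustering groups unit feature vectors by the direction in which they point. Blumensath [1] treats it as the factorisation problem

$$\min_{D,S}\|X-DS\|_F^2\quad:\ S\text{ has 1-sparse columns},\tag{1}$$

where the columns of $X$ are the features and the $K$ columns of $D$ are the centres. His algorithm updates $S$, keeps the largest entry in each column, and refits $D$. The update of $S$ is either a gradient step or the least squares solution $(D^TD)^{-1}D^TX$.

The convergence analysis in [1] covers the gradient step with normalised centres. The experiments favour the least squares update except at the highest noise level, and for clusters of unequal size they favour its combination with normalised centres [1, Tables I and II]. We call this combination *LS clustering*. It is natural to ask whether the convergence theorem extends to it. The conclusion of [1] also asks for conditions under which the algorithm finds the correct clusters.

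We prove three limits on any such result, all for arbitrarily tight clusters around orthogonal directions.

1) With two clusters of very unequal size in $\mathbb R^4$, LS clustering can be attracted to a long cycle whose cost is arbitrarily many times the optimum. This occurs for an open set of data and initial centres (Theorem 2).
2) For every counter machine there is a data set with two clusters, again of very unequal size, on which LS clustering simulates the machine. Each input corresponds to a ball of initial centres, and the algorithm converges exactly when the machine halts (Theorem 7).
3) With three clusters of nearly equal size and prescribed initial centres, the correct partition is reached exactly when the machine halts (Theorem 8).

Separation alone therefore guarantees neither convergence nor recovery. Moreover, no decidable condition on the features and the initial centres characterises success. All results concern exact arithmetic without an early stopping rule.

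### A. Relationship to k-means

The k-means and spherical k-means [2] methods decrease a cost over finitely many partitions, so their outcome can be computed. The k-means method may need exponentially many iterations [3], and predicting its output is PSPACE-complete [4]. These are the closest earlier hardness results that we know, and both use a growing number of centres. Our construction uses two centres and a fixed data set, and its running time has no computable bound. Cycles have also been observed numerically in a simultaneous version of Hartigan's method [5].

### B. Relationship to computation in dynamical systems

Piecewise linear maps and recurrent networks can simulate Turing machines [6]–[8], as can learning dynamics in games [9]. Our encoding of a machine by piecewise linear maps is of this familiar kind. We also use Ballantine's factorisation into positive definite matrices [10], [11], and the idea of building maps from invertible matrices and leaky rectifiers, as in [12]. The new step is to obtain these operations from two cluster centres acting on well separated data.

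## II. Our approach

### A. The algorithm

From centres of unit length, one iteration of LS clustering proceeds as follows.

```
1) Compute S = (DᵀD)⁻¹DᵀX.
2) In each column keep only the largest entry, giving S̄.
3) Set D = X S̄ᵀ(S̄ S̄ᵀ)⁻¹ and normalise its columns.
```

Entries are compared with their signs, as the half-line model of [1] requires, and ties go to the smaller index. Empty clusters will not occur.

Let $K=2$ and $\rho=\langle d_1,d_2\rangle$. The coefficients of a feature $x$ are $s_k(x)=\langle x,d_k-\rho d_{3-k}\rangle/(1-\rho^2)$, so

$$s_1-s_2=\frac{\langle x,d_1-d_2\rangle}{1-\rho},\qquad s_1+s_2=\frac{\langle x,d_1+d_2\rangle}{1+\rho}.\tag{2}$$

Each feature therefore joins the centre nearest in angle. With $Q_k$ the sum of $xx^T$ over cluster $k$, the new centres are

$$d_k^+=Q_k(d_k-\rho d_{3-k})/m_k,\tag{3}$$

where $m_k>0$ normalises the vector.

A feature of squared length $w$ acts like $w$ copies of a unit feature. We call $w$ its *weight*, build the examples with weights, and convert them to unit features afterwards.

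### B. Outline of the construction

Both centres start in the same large cluster. Four coordinates of the centres follow an attracting cycle, the *clock*. The other coordinates are very small and form the *memory*.

As the clock advances, it moves selected features between the two centres and so multiplies the memory by prescribed matrices. The second true cluster is a single direction $e$. Its assignment depends on a sign in the memory, which supplies the only nonlinear operation needed. If the machine halts, the memory grows along $e$ until that cluster captures a centre.

## III. Cycles, simulation and undecidability

### A. Notation

Let $0<\delta\le1/10$. Unit features are *$\delta$-separated* if they are divided into $K$ non-empty *planted* clusters, with orthonormal vectors $a_1,\dots,a_K$, such that:

- every feature in planted cluster $k$ is within distance $\delta$ of $a_k$;
- the sum of all these squared distances is at most $\delta^2N_{\min}$, where $N_{\min}$ is the smallest cluster size.

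The optimal cost is then at most $\delta^2N_{\min}$. In an optimal solution, each planted cluster contains a feature with residual at most $\delta$, so each $a_k$ is within $2\delta$ of its own centre line. It follows that the planted partition is the unique optimal one.

A *stable cycle* is a periodic orbit of the centres that has no assignment ties and whose period map has a Jacobian of spectral radius below $1/8$. It attracts a neighbourhood. By the implicit function theorem, it persists with the same assignments under small smooth perturbations of the update and the assignment tests.

The construction has a small parameter $\varepsilon$ and a large weight $W$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on neither. Constants in $O_\varepsilon(\cdot)$ may depend on everything chosen before $W$, and those in $O_*(\cdot)$ on the whole data set. No constant depends on time or on the machine's input.

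### B. Summary of main results

We first construct the clock, which gives the cycles. We then show that two iterations apply one prescribed piecewise linear map to the memory, and that these maps can run a counter machine despite small errors. The main theorem follows by treating the non-halting and halting cases separately.

### C. The clock

Take features $\sqrt w\,(1,\varepsilon v)$ with $v\in\mathbb R^3$, and an *anchor* $\sqrt W e_0$, where $e_0=(1,0)$. Write the centres as positive multiples of $(1,\varepsilon c_k)$. We call $(c_1,c_2)$ the *chart*.

The least squares coefficients $\tilde s_k$ of $(1,\varepsilon v)$ on the vectors $(1,\varepsilon c_k)$ satisfy

$$\tilde s_1+\tilde s_2=1+\varepsilon^2\langle c_2,\bar v\rangle,\qquad\langle c_1-c_2,\bar v\rangle=0,\qquad\bar v=v-\tilde s_1c_1-\tilde s_2c_2.$$

For $c_1\ne c_2$, this linear system is nonsingular at $\varepsilon=0$. The update is $c_k^+=\sum w\tilde s_kv/\sum w\tilde s_k$, summed over cluster $k$. The assignment test $\varepsilon^{-2}\langle(1,\varepsilon v),d_1-d_2\rangle$ extends smoothly to

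$$\langle v,c_1-c_2\rangle-(\|c_1\|^2-\|c_2\|^2)/2$$

at $\varepsilon=0$.

Near $c_2=0$, each branch of the iteration with positive denominators is thus smooth in $(\varepsilon,1/W)$, including at $(0,0)$. At $1/W=0$ we have $c_2^+=0$. At $(0,0)$, with $c_2=0$, write $c_1=\alpha(1,\xi)$ with $\alpha>0$, $v=(v_0,y)$ and $s=v_0+\langle y,\xi\rangle$. A point is then in cluster 1 when $s>\alpha(1+\|\xi\|^2)/2$, and

$$\alpha^+=\frac{\sum wsv_0}{\sum ws},\qquad\xi^+=\frac{\sum wsy}{\sum wsv_0},\tag{4}$$

with sums over cluster 1.

**Lemma 1.** *For every sufficiently large integer $R$, there are finitely many algebraic pairs $(w,v)$ that give a stable cycle of least period $2R$ for all sufficiently small $\varepsilon$ and $1/W$. The cycle depends smoothly on these two parameters, and the first coordinate of $c_1$ exceeds 1 along it. For each $0\le t<R$, one feature, called selector $t$, is in cluster 1 at phase $2t$ and at no other phase.*

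*Proof:* By persistence it suffices to treat (4). Put $\lambda=4^{-1/R}$. Take the points $(1,2\sqrt\lambda,\pm\sqrt5\lambda)$ with $w=1/2$ each, and $(2,-\sqrt\lambda,0)$ with $w=1$. These give

$$\alpha^+=\frac5{3+\sqrt\lambda\,\xi_1},\qquad\xi^+=(\lambda\xi_1,\lambda^2\xi_2).$$

Near the fixed point $(\alpha,\xi)=(5/3,0)$ the threshold is near $5/6$, so all three stay in cluster 1.

Add a *relay* point $(5/6+\eta\beta,-\gamma_1,-\gamma_2)$ with $w=6\eta$. Let $\sigma\in\{0,1\}$ indicate whether it is in cluster 1, and rescale by

$$\alpha=5/3+\eta\tilde\alpha,\qquad\xi_k=-\eta\gamma_kp_k/(1-\lambda^k).$$

The rescaled branches are smooth at $\eta=0$, where they become

$$p_k^+=\lambda^kp_k+(1-\lambda^k)\sigma,\qquad\tilde\alpha^+=\frac{5\sqrt\lambda\,\gamma_1}{9(1-\lambda)}p_1-\frac{25}{18}\sigma.\tag{5}$$

Here $\sigma=1$ when $\beta+\sum_k\gamma_k^2p_k/(1-\lambda^k)>\tilde\alpha/2$. Using (5) and the previous value $\sigma^-$, this test reads

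$$\beta+\kappa_1\sigma^--\kappa_2p_1+\frac{\gamma_2^2p_2}{1-\lambda^2}>0,\tag{6}$$

where

$$\kappa_1=\frac{25}{36}+\frac{5\gamma_1}{18\sqrt\lambda},\qquad\kappa_2=\frac1{1-\lambda}\left(\frac{5\gamma_1}{18\sqrt\lambda}-\gamma_1^2\right).$$

Suppose that $\sigma$ alternates between $R$ ones and $R$ zeros. The periodic solution of (5) is, for $0\le i\le R$,

$$p(i)=\left(1-\tfrac45\lambda^i,\ 1-\tfrac{16}{17}\lambda^{2i}\right),\qquad p(R+i)=(1,1)-p(i).$$

Put $U=(1+\kappa_1/\kappa_2)/2$ and $\beta=(1-U)\kappa_2$. With $\gamma_2=0$, test (6) switches the relay off above $p_1=U$ and on below $p_1=1-U$. It therefore produces the assumed pattern, without ties, if

$$p_1(R-1)<U<4/5.$$

The ratio $\kappa_1/\kappa_2$ is continuous on $0<\gamma_1\le1/9$. It tends to infinity as $\gamma_1\to0$, and its value at $1/9$ tends to zero as $R\to\infty$. Since $p_1(R-1)\to4/5$, a suitable rational $\gamma_1$ exists for large $R$. Now take $\gamma_2>0$ small enough to preserve the strict inequalities.

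The period map has eigenvalues $0$, $1/16$ and $1/256$. The cycle is thus stable and persists for small $\eta>0$.

The $2R$ points $p(i)$ are distinct and lie on the boundary of the strictly convex set

$$\tfrac{25}{17}p_1^2\le p_2\le1-\tfrac{25}{17}(1-p_1)^2.$$

For small $\eta$, each phase therefore has an affine function $v_0+\langle y,\xi\rangle$ that is positive there and negative at all other phases. A large multiple of $(v_0,y)$ lies in cluster 1 at that phase only. Add such a point for each even phase, with $w$ small enough for the cycle to persist. All free choices can be made algebraic. ■

**Theorem 2.** *For every $0<\delta\le1/10$ and every $P$, there is a $\delta$-separated data set with two planted clusters in $\mathbb R^4$ on which LS clustering has a stable cycle of least period at least $P$. Throughout the cycle, the cost is at least $1/(2\delta^2)$ times the optimum. These properties survive all sufficiently small perturbations of the unit features.*

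*Proof:* Take the clock with $2R\ge P$, fix a small $\varepsilon$, and add $b=(0,-1,0,0)$ with weight 1. At $1/W=0$ we have $\langle b,d_1-d_2\rangle<0$ at every phase. So $b$ joins cluster 2, where it changes the update and its derivatives by $O_\varepsilon(1/W)$. The cycle persists for large $W$.

The clock features point within $O(\varepsilon)$ of $e_0$, and their weighted squared distances from it sum to $O(\varepsilon^2)$. The feature $b$ alone costs more than $1/2$ throughout the cycle. Perturb the weights to rational numbers, clear denominators, and replace the features by repeated unit vectors. Persistence gives the last claim. ■

### D. The memory

Enlarge the space to $\mathbb R^4\oplus\mathbb R^\ell$. Let $z_k\in\mathbb R^\ell$ be the memory part of $d_k$. Fix a coordinate vector $e\in\mathbb R^\ell$ and a rational positive definite matrix $E$ of which $e$ is not an eigenvector. Put

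$$C=ee^T+\varepsilon^2E,\qquad f=C^{1/2}e,\qquad g=C^{-1/2}e.$$

Then $\langle f,g\rangle=1$, and $f$ and $g$ are not parallel.

To *load* a clock feature $x$ with a matrix $F\succeq0$, replace it by the $2\ell$ features $(x,\pm\sqrt\ell\,y_i)/\sqrt{2\ell}$, where the $y_i$ are the columns of $F^{1/2}$. Their outer products sum to $xx^T\oplus F$.

Given matrices $F_t\succeq0$ with $\sum_tF_t\preceq\varepsilon^2E$, load selector $t$ with $F_t$ and the anchor with $\varepsilon^2E-\sum_tF_t$. These features and the unloaded clock features form the first planted cluster $\mathcal A$. The second is $e$, with weight 1. The features of $\mathcal A$ point within $O(\varepsilon)$ of $e_0$, and their weighted squared distances from it sum to $O(\varepsilon^2)$.

**Lemma 3.** *There is $\theta>0$, independent of small $\varepsilon$, large $W$ and the $F_t$, with the following property. Start the clock within $\theta$ of its cycle in the chart. Call a state regular if $\|z_1\|,\|z_2\|\le\theta\varepsilon$ at that state and all earlier ones. At a regular state:*

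1) *Every feature of $\mathcal A$ is assigned as its clock feature is on the cycle.*
2) *$1-\rho^2=\Omega(\varepsilon^2)$, $m_1=\Omega(\varepsilon^2)$, $m_1=O(\varepsilon)$, $m_2=\Omega(W\varepsilon^2)$, and $\|d_2^+-e_0\|=O_\varepsilon(1/W)$.*
3) *With $\hat Q_k$ the memory block of $Q_k$,*
$$z_k^+=\hat Q_k(z_k-\rho z_{3-k})/m_k,\qquad\hat Q_1+\hat Q_2=C.\tag{7}$$
4) *If the initial clock error is $O_*(\omega)$ and the memory has been $O_*(\omega4^{-j})$ in each period $j$, then the clock error in period $j$ is $O_*(\omega4^{-j})$.*

*Proof:* Use the chart in dimension $3+\ell$. The centres are $(c_k,\tilde z_k)$ with $\tilde z_k=O(\|z_k\|/\varepsilon)$, and the loaded points are $(v,\pm y)$ with $y=O(1)$. The assignment tests are smooth and uniformly nonzero on the cycle. This gives 1) in a fixed neighbourhood of it. There each $Q_k$ is block diagonal, so (3) gives 3).

The feature $e$ does not affect $c_k^+$. After the $\pm y$ terms cancel, $c_k^+$ is smooth and even in $\tilde z=(\tilde z_1,\tilde z_2)$. It therefore differs from the clock update by $O(\|\tilde z\|^2)$. In a suitable norm, the clock error at the start of period $j$ satisfies

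$$\mathrm{err}_{j+1}\le\mathrm{err}_j/8+O(\max\|\tilde z\|^2),$$

with the maximum over that period. For small $\theta$ this keeps the clock in the neighbourhood, and it gives 4).

In this neighbourhood $1-\rho^2$ has order $\varepsilon^2$. The first coordinate of $Q_k(d_k-\rho d_{3-k})$ has order $\varepsilon^2\sum w\tilde s_k$, which gives the lower bounds on $m_k$. Also $m_1\le\|Q_1\|\sqrt{1-\rho^2}=O(\varepsilon)$. Finally, $c_2^+=O(1/W)$ and (7) bound $d_2^+-e_0$. ■

*Stage $t$* consists of the iterations at phases $2t$ and $2t+1$. Let $\rho,m_1,m_2$ refer to the first and $\rho'$ to the second, and put

$$\nu=(\rho\rho'm_2/m_1-1)^{-1}=O_\varepsilon(1/W).$$

Let $\nu_t$ be its value on the cycle with zero memory. This value does not depend on the loads.

Call a matrix $H$ *admissible* if $0\prec C^{-1/2}HC^{-1/2}\preceq\varepsilon^2E/R$. Every sufficiently small positive definite matrix is admissible. Given admissible $H_0,\dots,H_{R-1}$, choose

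$$F_t=C^{-1/2}H_tC^{-1/2}-\nu_tC.$$

These are valid loads for large $W$.

**Lemma 4.** *Fix $\varepsilon$, the $H_t$ and $c>0$, and take $W$ sufficiently large. Suppose both iterations of stage $t$ start at regular states, the first with $z_1=0$ and $z_2=C^{1/2}\zeta\ne0$. Put*

$$\zeta^+=H_t\zeta+f\min(\langle f,\zeta\rangle,0)+(\nu-\nu_t)C^2\zeta.\tag{8}$$

1) *If $\langle g,\zeta^+\rangle\ge c\|\zeta\|$, we say the stage passes. It then ends with $z_1=0$ and with $z_2$ a positive multiple of $C^{1/2}\zeta^+$. The memory shrinks by a factor of at least 4.*
2) *If $\langle g,\zeta^+\rangle\le-c\|\zeta\|$, we say the stage fires. It then ends in the cone*
$$a:=\langle e,z_1\rangle>0,\qquad\|z_1-ae\|+\|z_2\|\le a/10.\tag{9}$$

*In both cases the memory stays within a factor $O_\varepsilon(1)$ of its initial size or below, and the retained coefficients of $e$ are nonnegative.*

*Proof:* Write $z=z_2$. In the first iteration, the coefficients of $e$ are a positive multiple of $(-\rho\langle e,z\rangle,\langle e,z\rangle)$. The only load in cluster 1 is $F_t$. Hence

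$$y:=\hat Q_1z=F_tz+e\min(\langle e,z\rangle,0),$$

and (7) gives

$$z_1'=-\rho y/m_1,\qquad z_2'=(Cz-y)/m_2.$$

It follows that $z_2'-\rho'z_1'$ is a positive multiple of $y+\nu Cz=C^{-1/2}\zeta^+$. Similarly, $z_2'-z_1'$ is a positive multiple of $C^{-1/2}\zeta^++O_\varepsilon(\|z\|/W)$. Note that $\langle e,C^{-1/2}\zeta^+\rangle=\langle g,\zeta^+\rangle$.

In the second iteration all loads are in cluster 2. If the stage passes, so is $e$, with a positive coefficient. Then $\hat Q_1=0$ and $\hat Q_2=C$, which gives the stated form. By Lemma 3, the new memory has size $O_\varepsilon(\|z\|/W)$.

If the stage fires, then $a'=\langle e,z_1'\rangle$ is positive, $\|z_1'\|=O_\varepsilon(a')$ and $\|z_2'\|=O_\varepsilon(a'/W)$. So $e$ joins cluster 1 with a positive coefficient, and $\hat Q_1=ee^T$. The new $z_1$ is $ae$ with $a\ge a'$, while the new $z_2$ is $O_\varepsilon(a'/W)$. This gives (9). The general size bound follows from (7). ■

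### E. Simulation, preliminary results

We now choose the $H_t$, at first ignoring the last term of (8). The stage maps are positively homogeneous, so we drop positive scalar factors. Write

$$\zeta=Gg+\psi,\qquad\psi\in V=g^\perp.$$

Then $\langle g,\zeta\rangle=G\|g\|^2$ and $\langle f,\zeta\rangle=G+\langle f,\psi\rangle$. The machine is stored in $\psi$, while a large $G$ makes the stages pass.

Write $[s]_+=\max(s,0)$. A *hinge* is a map $\psi\mapsto\psi+v[\phi(\psi)]_+$ on $V$, where $\phi\ne0$ is linear and the *slope* $1+\phi(v)$ is positive.

**Lemma 5.** *Let $\dim V\ge2$. Every hinge, and every linear map of $V$ with positive determinant, can be applied to $\psi$ by at most 24 admissible stages, provided $G>0$ and $\|\psi\|/G$ is sufficiently small. These stages pass for some $c>0$, and they change $G$ by at most a constant times $\|\psi\|$.*

*Proof:* Let $P$ be positive definite on $V$ and let $\tau>0$ be small. The stage $H=\tau(1\oplus P)$ sends $(G,\psi)$ to $(G,P\psi)$ whenever $\langle f,\zeta\rangle\ge0$. Ballantine's theorem [10], [11] states that every real square matrix with positive determinant is a product of five symmetric positive definite matrices. This gives the linear maps.

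Next put $g'=g-f/\|f\|^2$, so that $\langle f,g'\rangle=0$ and $\langle g,g'\rangle=\|g'\|^2>0$. With $\Pi$ the orthogonal projection onto $V$, the matrix

$$J=\Pi+g'g'^T/\|g'\|^2$$

is positive definite and maps $g$ to $g'$. Apply a small multiple of $J$, followed by $\tau J^{-1}$. The first stage passes because $\langle g,Jg\rangle>0$. Since $\langle Jf,g\rangle=0$, the two stages give

$$\zeta\mapsto\zeta+\tau^{-1}f\min(\langle Jf,\psi\rangle,0).$$

This changes $G$ by at most a constant times $\|\psi\|$, so the second stage passes too. On $V$ it is a hinge of slope $1+\langle Jf,f\rangle/\tau$, which can be any sufficiently large number.

Two hinges with the same slope, other than 1, are conjugate by a map with positive determinant. Indeed, match the vectors $v$ and the kernels of $\phi$, choosing the orientation on the kernel. We thus obtain every hinge of sufficiently large slope.

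Following a hinge by $(I+v\phi)^{-1}$ gives a hinge of reciprocal slope. So we also obtain every hinge of sufficiently small slope. Each of these takes at most $5+2+5$ stages.

Finally, hinges $(v_1,\phi)$ and $(v_2,\phi)$ compose to $(v_1+(1+\phi(v_1))v_2,\phi)$, and their slopes multiply. Every hinge is therefore the composition of one with large slope and one with small slope. ■

A *counter machine* has finitely many states and nonnegative integer counters. In state $i$ it tests a counter $l(i)$, taking transition $i0$ if that counter is zero and $i1$ otherwise. Transition $k$ leads to a specified state and adds a vector $\Delta_k$, with entries in $\{-1,0,1\}$, to the counters. The input $n$ is placed in the first counter. We give the halting state two loops with $\Delta_k=0$.

**Lemma 6.** *For every counter machine there are $\ell$ and $R_0$ with the following property. For every $R\ge R_0$ and rational $\varepsilon>0$, there are admissible algebraic $H_0,\dots,H_{R-1}$, a constant $c>0$, and computable nonzero vectors $\zeta_n$ with $\langle g,\zeta_n\rangle\ge c\|\zeta_n\|$, such that the following holds whenever $\omega\le c/(n+1)^2$.*

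*Start within $\omega\|\zeta_n\|$ of $\zeta_n$ and apply (8) cyclically. In period $j=0,1,\dots$, replace its last term by any vector of norm at most $\omega4^{-j}\|\zeta\|$. If the machine does not halt on $n$, every stage passes. If it halts, every stage passes until one fires.*

*Proof:* Give $V$ coordinates $u$ (a unit), $q_i$ (states), $r_k$ (transitions), $N_l$ (counters) and $h$. Choose them so that $h=-\langle f,\psi\rangle$, which is possible because $f$ is not parallel to $g$. Put

$$\chi(s)=[3s-u]_+-[3s-2u]_+.$$

For $u>0$, this equals $0$ when $s\le u/3$ and $u$ when $s\ge2u/3$. One period performs the following operations.

1) For each $i$, set
$$r_{i0}\leftarrow r_{i0}/100+\chi(q_i-N_{l(i)}),\qquad r_{i1}\leftarrow r_{i1}/100+\chi(q_i)-\chi(q_i-N_{l(i)}).$$
2) Set $q_i\leftarrow q_i/100+\sum_{k\text{ into }i}\chi(r_k)$ and $N\leftarrow N+\sum_k\Delta_k\chi(r_k)$.
3) Set $h\leftarrow h+3[h-u]_+$, and then $h\leftarrow h+3\sum_k\chi(r_k)$, summed over the two halting loops.
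4) Set $(G,\psi)\leftarrow(2G,L\psi)$.
5) Set $(G,\psi)\leftarrow(G,\psi/L)$.

Operations 1)–3) are compositions of positive diagonal maps and hinges. By Lemma 5, their number of stages is bounded in terms of the machine alone. Operations 4) and 5) each use one stage, with matrices $\tau(2\oplus LI)$ and $\tau(1\oplus I/L)$, where $\tau\|g\|^2\le1/10$. Prepend identity stages to reach $R$ stages. All factors can be taken algebraic, since a solvable system of polynomial equations and inequalities over the real algebraic numbers has an algebraic solution.

We choose $L$ to be a large power of 2, and then choose $c$ small. In $\zeta_n$, let $u=1$, let $q$ indicate the initial state, let $N_1=n$, and set the other coordinates of $\psi$ to zero. Let $G_0$ be the least power of 2 that is at least $L^2(n+1)$.

We show by induction that, until a stage fires, the following hold at the start of period $j$:

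- (a) $u$ and $G/(2^jG_0)$ are within $0.01$ of 1.
- (b) $q$ and $r$ are entrywise within $0.02$ of the indicators of the current state and the last transition, if any.
- (c) Each $N_l$ is within $0.01$ of $u$ times the true counter value.
- (d) Before a halting loop is taken, $|h|\le0.01$. After $i\ge1$ halting loops, $h/(3\cdot4^{i-1})$ is within $0.01$ of 1. In both cases $|h|\le G/L$.

These statements give

$$\|\psi\|\le K_0(n+j+1+|h|),\tag{10}$$

with $K_0$ independent of $L$ and $c$. For large $L$, Lemma 5 therefore applies throughout operations 1)–3), and their stages pass. So does operation 4).

The unperturbed stage maps are globally Lipschitz. The perturbations thus change the states in period $j$ by at most

$$K_1c\,2^{-j}/(n+1),\tag{11}$$

where $K_1$ may depend on $L$. The same bound with $j=0$ covers the initial error.

In an unperturbed period, (a)–(c) put every argument of $\chi$ below $u/3$ or above $2u/3$. Operations 1) and 2) then perform the correct transition and restore (b) with room for the error (11).

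Only errors change $u$, or the difference between $N_l$ and $u$ times the true counter value. That value is at most $n+j+1$, and $n+j+2$ times (11) has sum $O(K_1c)$ over $j$. For small $c$, this proves (c) and the bound on $u$.

Before halting, only errors change $h$. The first halting loop adds $3u$. In each later period, operation 3) maps $h$ to $h+3(h-u)+3u=4h$. This proves the first two claims of (d).

Apart from doubling and errors, each period changes $G$ by at most a constant times $\|\psi\|$, with the constant independent of $L$. By (10), the sum of $\|\psi\|/G$ over the periods so far is at most a constant times $1/L$. Indeed, the terms $(n+j+1)/(2^jG_0)$ are summable, and after halting the terms $h/G$ increase geometrically to at most $1/L$. This proves the bound on $G$.

It remains to examine operation 5). Its input is $Gg+L\psi$, for which

$$\langle f,\zeta\rangle=G-Lh.$$

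Before halting, $L|h|/G$ is small. After halting, $Lh/G$ is within three percent of $3\cdot2^k$, where the integer $k$ starts below $-2$ and increases by one each period. The ratio is therefore at most $0.8$ until it lands between $1.4$ and $1.6$.

While the ratio is at most $0.8$, the stage is linear, passes, and gives the last claim of (d). When it first exceeds $0.8$, equation (8) gives

$$\langle g,\zeta^+\rangle\le0.1G-0.4G+\text{error}\le-G/4.$$

Here $\|\zeta\|$ is at most a constant times $G$, so the stage fires. ■

### F. Undecidability

**Theorem 7.** *For every counter machine and every $0<\delta\le1/10$, there are a $\delta$-separated data set with two planted clusters and real algebraic entries, a constant $c_*>0$, and a computable sequence of initial centres $D^{(n)}$ with the following property. Start LS clustering from any two unit centres within $c_*(n+1)^{-4}$ of $D^{(n)}$.*

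1) *If the machine does not halt on $n$, the centres do not converge and the planted partition never occurs. Every iterate costs at least $1/(2\delta^2)$ times the optimum.*
2) *If the machine halts on $n$, the assignments eventually equal the planted partition, and the iterates converge to a global minimiser of (1).*

*In both cases no cluster becomes empty and no retained coefficient is negative.*

To prove this, choose the parameters in the following order: $\ell$ and $R$; the clock points; a small rational $\varepsilon$; the $H_t$ and $c$ from Lemma 6; and a large integer $W$. The cycle is an isolated solution of algebraic equations, so the $\nu_t$ and all the features are algebraic.

Let $\omega=c'/(n+1)^2$, where the small rational $c'>0$ is chosen last. Define $D^{(n)}$ by placing the clock at phase $2R-1$ and setting

$$z_1=0,\qquad z_2=\omega C^{-1/2}\zeta_n/\|\zeta_n\|.$$

For any start within $\omega^2$ of this one, $e$ joins cluster 2 with a positive coefficient. After one iteration, $z_1=0$ and $z_2$ is a positive multiple of $C^{1/2}\zeta$, where $\|\zeta-\zeta_n\|=O_*(\omega)\|\zeta_n\|$.

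As long as stages pass, Lemma 4 bounds the memory in period $j$ by $O_*(\omega4^{-j})$. Lemma 3 then keeps the states regular and gives

$$|\nu-\nu_t|=O_*(\omega4^{-j}).$$

For small $c'$, these errors are within the tolerance of Lemma 6. By induction over the stages, that lemma applies to the actual run. We now treat its two outcomes.

### G. Case 1: the machine does not halt

Every stage passes. The memory tends to zero and the centres approach the cycle of least period $2R$, so they do not converge. The cluster $\mathcal A$ is always split between the two centres. Both centres stay within $O(\varepsilon)$ of $e_0$, so $e$ costs more than $1/2$. The optimum is $O(\varepsilon^2)$, which is below $\delta^2$ for small $\varepsilon$.

### H. Case 2: the machine halts

A stage fires, leaving a regular state in the cone (9). At any such state, $e$ joins cluster 1. Hence $\hat Q_1=ee^T+O(\varepsilon^2)$ and $\hat Q_2=O(\varepsilon^2)$, and (7) gives

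$$m_1z_1^+=\langle e,z_1-\rho z_2\rangle e+O(\varepsilon^2a),\qquad m_2z_2^+=O(\varepsilon^2a).$$

The inner product is at least $0.9a$, while $m_1=O(\varepsilon)$ and $m_2\ge m_1$. So the cone is preserved and $a$ at least doubles.

There is therefore a first state whose memory exceeds $\theta\varepsilon$. We call it the *exit state*. It satisfies (9) with $a\ge\theta\varepsilon/2$, and the clock parts of its centres still point within $O(\varepsilon)$ of $e_0$. Let $\hat d$ be the unit vector along $d_1-\rho d_2$. Since $\|d_1-\rho d_2\|\le\|d_1-d_2\|=O(\varepsilon+a)$,

$$\langle e,\hat d\rangle\ge\frac{0.9a}{O(\varepsilon+a)}=\Omega(1).\tag{12}$$

At this state $e$ joins cluster 1. The anchor features stay in cluster 2, because they point within $O_\varepsilon(W^{-1/2})$ of $d_2$, while $\|d_1-d_2\|=\Omega(\varepsilon)$.

The rest of $\mathcal A$ has total weight $O(1)$ and points within $O(\varepsilon)$ of $d_2$, which is orthogonal to $\hat d$. Thus

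$$Q_1\hat d=\langle e,\hat d\rangle e+O(\varepsilon),$$

and (12) gives $d_1^+=e+O(\varepsilon)$. By (2), the features of $\mathcal A$ have positive retained coefficients. So $d_2^+$ is a positive combination of them, and $d_2^+=e_0+O(\varepsilon)$.

The next assignment is the planted partition. It gives $d_1=e$ and again makes $d_2$ a positive combination of $\mathcal A$, so it repeats forever. From then on,

$$d_2^+\propto Q_{\mathcal A}(I-ee^T)d_2,\qquad Q_{\mathcal A}=\sum_{x\in\mathcal A}xx^T.$$

The matrix $Q_{\mathcal A}$ is block diagonal. Its clock block is $We_0e_0^T+O(1)$ and its memory block is $\varepsilon^2E$. Hence $d_2$ converges to its leading eigenvector, which is orthogonal to $e$. The limiting coefficients are orthogonal projections, so the limit minimises (1) for the planted partition. That partition is optimal by Section III-A.

### I. Features of unit length

Add one more coordinate and take a large integer $Z$, chosen before $c'$. For $x\in\mathcal A$, let $Z_x=\lceil Z\|x\|^2\rceil$. Replace $x$ by $Z_x$ copies of each of the unit vectors

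$$\left(\sqrt{Z/Z_x}\;x,\ \pm\sqrt{1-Z\|x\|^2/Z_x}\right),$$

and replace $e$ by $2Z$ copies. Up to the common factor $2Z$, this loads each $x$ with a scalar of size at most $1/Z$ in the new coordinate. For large $Z$ the data are $\delta$-separated.

Include the new coordinate in the definition of a regular state. At such states it forms a separate block of each $Q_k$, so (7) is unchanged. For large $Z$, it shrinks at least fourfold in every regular iteration. Like the memory, it affects the clock and $\nu$ only at second order, so the error bounds above still hold. From the exit state onwards, it is absorbed in the $O(\varepsilon)$ terms and adds a small block to $Q_{\mathcal A}$. This completes the proof of Theorem 7. ■

### J. Clusters of nearly equal size

**Theorem 8.** *For every counter machine and every $0<\delta\le1/10$, there is an algebraic $\delta$-separated data set with three planted clusters whose sizes differ by a factor of at most $1+\delta$. There are also computable rational initial centres, one triple for each input $n$, from which LS clustering reaches the planted partition if and only if the machine halts on $n$. Once reached, the partition is kept.*

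*Proof:* Add a new coordinate vector $e'$ to the construction. With $\sin\varphi=\varepsilon^2$ and $\varphi$ acute, add $|\mathcal A|$ copies of each of

$$b=\cos\varphi\,e+\sin\varphi\,e',\qquad b'=\cos\varphi\,e'-\sin\varphi\,e.$$

In the weighted scale used above, each has weight at least $W$. The planted clusters are $\mathcal A$, the copies of $e$ and $b$, and the copies of $b'$. Separation and balance hold for small $\varepsilon$ and large $W$.

Choose rational unit vectors $d_1,d_2$ in the ball of Theorem 7, and put $d_3=e'$. While $d_3=e'$ is orthogonal to $d_1$ and $d_2$, the old features have coefficients $(s_1,s_2,0)$ with $\max(s_1,s_2)\ge0$. They are assigned as before. The coefficients of $b$ and $b'$ are

$$(\cos\varphi\,s_1(e),\ \cos\varphi\,s_2(e),\ \sin\varphi),\qquad(-\sin\varphi\,s_1(e),\ -\sin\varphi\,s_2(e),\ \cos\varphi).$$

If both join cluster 3, then $d_3^+=e'$, and the first two centres follow the run of Theorem 7.

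Up to and including the exit state, $|s_k(e)|\le(1-\rho^2)^{-1/2}=O(1/\varepsilon)$. So $b'$ stays in cluster 3. Before the run enters the cone (9) by firing, $s_k(e)=O_*(\omega)$, so $b$ stays there too. This settles the non-halting case.

In the cone, $s_1(e)>s_2(e)$. At the exit state, (12) gives $s_1(e)=\Omega(1)>\tan\varphi$. Hence $b$ joins cluster 1 at that state or earlier. Its weighted coefficient is then at least $W\varepsilon^2$. The anchor features are in cluster 2, so the rest of cluster 1 contributes $O(1/\varepsilon)$.

For large $W$, the next centres are within $O(\varepsilon)$ of $e$, $e_0$ and $e'$. Such centres give the planted partition with positive retained coefficients. Each centre then remains a positive combination of its own planted cluster, so the partition is kept. ■

**Corollary 9.** *For every $0<\delta\le1/10$, there is a fixed $\delta$-separated data set with two clusters for which the following are undecidable from rational initial centres: whether LS clustering converges, and whether it reaches the planted partition. No computable function of the initial centres bounds the number of iterations that successful runs need to reach it. The last two statements also hold for a fixed $\delta$-separated data set with three clusters whose sizes differ by a factor of at most $1+\delta$.*

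*Proof:* There is a counter machine whose set of halting inputs is undecidable [13]. Apply Theorems 7 and 8 to it. Rational unit vectors are dense, so a rational start can be computed in each ball. Any finite number of iterations can be carried out exactly with algebraic numbers. A computable bound on successful runs would therefore also decide halting. ■

## IV. Conclusions

With two centres, LS clustering assigns features exactly as spherical k-means does, and differs only in the weights used to average them. That difference is enough for stable cycles and for universal computation on arbitrarily well separated data. The convergence theorem of [1] thus cannot be extended to this version of the algorithm, and every decidable sufficient condition for recovery must miss some successful runs.

The examples are worst cases with many features. The cycles tolerate perturbations of the data, whereas the simulation uses exact data and arithmetic. We have not treated random or SVD initialisation, or the other two normalisation options in [1]. We also do not know whether undecidability holds for two well separated clusters of equal size.
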